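\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Limits of Uncle Rewards against Selfish Mining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uncle rewards let a proof-of-work blockchain react to stale blocks, but only to those it can still reference. Earlier studies evaluate particular reward rules. In this paper, we ask what the best rule can achieve against all mining strategies. We use the zero-delay longest-chain model with one strategic pool of hash power $(1-\eps)/2$. We allow every rule whose payments are nonnegative and depend only on the shape of the ledger within a bounded range.
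First, we show that the shortest referencing window for which some rule makes honest mining exactly optimal in relative revenue is $(1+o(1))\,\eps^{-2}\ln(1/\eps)$ as $\eps\to0$, when descendants of uncles may also be referenced. Thus the best selfish mining threshold with window $d$ is $\frac12-(1+o(1))\sqrt{\ln d/(8d)}$.
Second, we show that for absolute revenue a window of $\Theta(\eps^{-2})$ is necessary and sufficient, and that Ethereum's first-generation uncles are enough.
Third, we show that relative revenue requires $\Omega(\eps^{-2})$ generations of stale blocks, however long the window is. With Ethereum's notion of uncle, the relative-revenue threshold of all these rules therefore stays below a constant smaller than $\frac12$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
A minority pool in Bitcoin can earn more than its fair share by withholding blocks \cite{eyal}. The attack turns honest blocks into stale ones. Proof-of-work Ethereum recorded some stale blocks, called uncles, and paid for them \cite{wood}. Such a record is evidence of the attack, so one may hope that well-chosen payments can remove its profit.

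Niu and Feng \cite{niu} analyzed one selfish mining strategy under arbitrary uncle and nephew reward functions. They found that the choice of function has a large effect on the threshold of profitability, and they proposed a function that raises it. They also cautioned that the pool would probably answer a new mechanism with a new strategy.

This leaves a design problem with two moves. The designer fixes a reward rule, and then the pool picks any strategy. How high can the designer push the threshold, and what limits it?

\subsection{Objective and Contributions}
We answer this question asymptotically in the model of \cite{eyal,niu}, which has no propagation delay, no transaction fees, and one strategic pool. Write the pool's hash power as $\alpha=(1-\eps)/2$. The designer may use any nonnegative payments that depend on the shape of the ledger within a bounded range. This covers uncle and nephew rewards, as well as rules that split or burn rewards near a fork. It does not cover timestamps, workshares, or changes to the longest chain rule.

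The limits come from two parameters: the largest referencing distance $d$, which we call the \emph{window}, and the number $D$ of \emph{generations} of a stale branch that may be referenced. Ethereum has $d=6$ and $D=1$. Our results hold for every value of the tie-breaking parameter $\gamma$.

\begin{itemize}
\item For relative revenue, with $D$ unrestricted, the window needed to make honest mining optimal satisfies
\[
\eps^2 d=\ln(1/\eps)+O(\ln\ln(1/\eps)).
\]
The lower bound applies to every rule in the class. The upper bound is attained by paying nothing at contested heights, a rule taken from Colordag \cite{colordag}. We prove that it gives an exact equilibrium over an infinite horizon.

\item For absolute revenue, under both difficulty adjustment scenarios of \cite{niu}, the window needed lies between $\eps^{-2}/36$ and $5\eps^{-2}$, and $D=1$ suffices.

\item For relative revenue, $D=\Omega(\eps^{-2})$ is necessary whatever the window is. No tuning of rewards for first-generation uncles can bring this threshold close to $\frac12$.

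\item With Ethereum's window $d=6$, no rule in the class has a threshold above $0.385$ for relative revenue or above $0.43$ for absolute revenue.
\end{itemize}

The lower bounds come from attacks that hide who mined which block, so that no placement of payments can disadvantage the pool. The upper bounds come from showing that every undetected override of an honest block raises a false alarm in a sequential test, and that such alarms are expensive for the pool.

Section~\ref{sec:primer} reviews uncle references, and Section~\ref{sec:model} gives the model and our basic attack. Section~\ref{sec:analysis} contains the theorems and their analysis, with two longer proofs in the appendices. Section~\ref{sec:eval} evaluates the bounds for Ethereum's window. Sections~\ref{sec:disc} to~\ref{sec:concl} discuss the scope of the results, related work, and open questions.

\section{A Primer on Uncle References}\label{sec:primer}

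\subsection{Blocks and Ledgers}
Blocks form a tree under their parent links. The \emph{height} of a block is its distance from the genesis block. The \emph{main chain} is a longest published chain, and blocks outside it are \emph{stale}. A block may also carry \emph{references} to other blocks. The \emph{ledger} of a chain consists of its own blocks and the blocks they reference.

Fix an integer $d\ge1$ and a limit $D\in\{1,2,\dots,\infty\}$. A block $c$ may reference a block $b$ that is not yet in the ledger of its chain if:
\begin{enumerate}
\item the height of $c$ exceeds that of $b$ by at least $1$ and at most $d$;
\item the \emph{generation} of $b$, that is, its distance from its last ancestor on the chain of $c$, is at most $D$;
\item the parent of $b$ is in the ledger, possibly through another reference of $c$.
\end{enumerate}
By the last condition, a stale branch is lost entirely once its first block is too old to be referenced. Ethereum's uncles are the case $d=6$, $D=1$. As in \cite{niu}, we put no cap on the number of references per block.

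\subsection{Difficulty Adjustment}
Revenue per unit time depends on which block rate the protocol holds constant. We consider the two scenarios of \cite{niu}. In Scenario 1, main-chain blocks appear at rate one. In Scenario 2, main-chain and referenced blocks together appear at rate one.

\section{Selfish Mining under General Reward Rules}\label{sec:model}

\subsection{Mining Model}
One block is found in each step. It belongs to the pool with probability $\alpha\in(0,\frac12)$ and to the honest miners with probability $\beta=1-\alpha$, independently of the past. We write
\[
\eps=\beta-\alpha,\qquad\text{so that}\qquad 4\alpha\beta=1-\eps^2 .
\]

Honest miners extend a longest published chain, reference every published block that they may, and publish at once. Consequently, honest blocks have strictly increasing heights. We count the genesis block as honest.

Before each step, the pool chooses any parent and any valid references for the block it tries to mine. After each step, it may publish any of its blocks, together with the blocks they point to. Its choices may be random and may depend on the whole history.

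If the pool answers an honest block by publishing a branch of equal length, an honest block found in the next step extends the pool's branch with probability $\gamma\in[0,1]$. Our attacks create no other ties. Our positive results hold however ties are broken.

\subsection{Mining Rewards}
A \emph{reward rule} assigns a nonnegative payment to each block in the ledger of the main chain. It has a finite \emph{range} $R$, which may be much larger than $d$. The payment of a block depends only on its position in the \emph{shape} of the ledger within $R$ heights of it. The shape records parent links, reference links, relative heights, and which blocks are on the main chain. It does not record who mined a block. We normalize the payment to $1$ when no block in this range carries or receives a reference.

Nonnegative uncle and nephew functions $K_u(\cdot)$ and $K_n(\cdot)$ as in \cite{niu}, supported on distances up to $d$, define such a rule. So do the following two, which pay nothing to stale blocks.

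\smallskip\noindent\textbf{Rule 1.} A main-chain block receives $1$ if the ledger has no other block of the same height, and $0$ otherwise.

\smallskip\noindent\textbf{Rule 2.} A main-chain block receives $1$ if no main-chain block within $d$ heights of it carries a reference, and $0$ otherwise.

\smallskip
Let $r_s(T)$ and $r_h(T)$ be the total payments to the pool and to the honest miners in the ledger after $T$ steps. The pool's \emph{relative revenue} is $r_s/(r_s+r_h)$. Its \emph{absolute revenue} is $r_s$ divided by the number of main-chain blocks in Scenario 1, and by the number of ledger blocks in Scenario 2. All three tend to $\alpha$ under honest mining.

A rule is \emph{incentive compatible at $\alpha$}, for a given notion of revenue, if under every strategy the limit superior of that revenue is at most $\alpha$ almost surely. Honest mining is then a best response for a pool of that size. The \emph{threshold} of a rule is the supremum of all $a<\frac12$ such that the rule is incentive compatible at every $\alpha\le a$.

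\subsection{Mining Strategy}
Our attacks on relative revenue use a way of resolving ties that reveals nothing about ownership. Suppose that the pool has just matched an honest branch of $k$ blocks with $k$ blocks of its own, and that none of these blocks carries a reference. In a \emph{fair tie}, the pool mines for one step on its own branch with probability $1-\gamma$ and on the honest branch otherwise. In this step it references and publishes as an honest miner would. We call the block found in the step, by either side, the \emph{closing block}.

\begin{lemma}\label{lem:tie}
All outcomes of a fair tie give the same ledger shape. The closing block belongs to the pool with probability $\alpha$. Both the branch it extends and the other branch belong to the pool with probability at least $\alpha$.
\end{lemma}
\begin{proof}
The two branches have the same shape. The pool's branch is extended with probability $\alpha(1-\gamma)+\beta\gamma$. This number and its complement lie in $[\alpha,\beta]$.
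\end{proof}

The \emph{lead} is the height of the pool's private branch minus the height of the public chain.

\medskip\noindent\textbf{Algorithm 1} (with a parameter $n\ge d$). Repeat the following round.
\begin{enumerate}
\item Mine honestly for $R$ steps.
\item Mine one more step on the tip. If the new block is honest, end the round.
\item Otherwise withhold the block. Extend it privately, without references, until the lead is $0$ or the private branch has $n+1$ blocks.
\item If the private branch has $n+1$ blocks, continue until the lead falls to $1$, and publish the whole branch.
\item If instead the lead is $0$, there are two variants. The \emph{silent} variant discards the branch. The \emph{tying} variant publishes it and plays a fair tie.
\end{enumerate}

\begin{remark}\label{rem:trace}
After Step 4, any new block is more than $d$ heights above the first overridden honest block. So no overridden block is ever referenced. In the silent variant, the ledger contains no references at all.
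\end{remark}

\section{Analysis of Selfish Mining}\label{sec:analysis}

\subsection{Main Results}
The following statements hold for every $\gamma\in[0,1]$, with constants that do not depend on $\gamma$.

\begin{theorem}[Window for relative revenue]\label{thm:rel}
Let $u=\ln(1/\eps)$. For all sufficiently small $\eps$, the following holds for relative revenue.
\begin{enumerate}
\item[(a)] If $\eps^2d\le u-\frac12\ln u-3$, then no reward rule is incentive compatible at $\alpha$, for any $D$.
\item[(b)] If $\eps^2(d+1)\ge u+\ln u+2$ and $D\ge d$, then Rule 1 is incentive compatible at $\alpha$ and at every smaller hash power.
\end{enumerate}
\end{theorem}

\begin{theorem}[Window for absolute revenue]\label{thm:abs}
For every $\eps\in(0,1)$, the following holds for absolute revenue in both scenarios.
\begin{enumerate}
\item[(a)] If $\eps^2d\le\frac1{36}$, then no reward rule is incentive compatible at $\alpha$, for any $D$. This part also holds for relative revenue.
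\item[(b)] If $\eps^2(d+1)\ge5$, then Rule 2 is incentive compatible at $\alpha$, for any $D\ge1$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Generations for relative revenue]\label{thm:gen}
There is an absolute constant $c>0$ such that, if $\eps^2D\le c$, then no reward rule is incentive compatible at $\alpha$ for relative revenue, for any window $d$.
\end{theorem}

Let $\alpha^*_{\rm rel}(d)$ and $\alpha^*_{\rm abs}(d)$ be the suprema of the thresholds over all reward rules and all $D$, the latter in either scenario.

\begin{corollary}\label{cor}
We have
\[
\alpha^*_{\rm rel}(d)=\frac12-(1+o(1))\sqrt{\frac{\ln d}{8d}}\quad(d\to\infty),
\qquad
\frac1{12\sqrt d}\le\frac12-\alpha^*_{\rm abs}(d)\le\frac{\sqrt5}{2\sqrt{d+1}} .
\]
\end{corollary}

We prove Theorems~\ref{thm:rel} and~\ref{thm:abs} below. Theorem~\ref{thm:gen} needs a different attack and is proved in Appendix~\ref{app:gen}.

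\subsection{The Race Distribution}
During a race, the lead rises by one with probability $\alpha$ and falls by one with probability $\beta$. Put $b_m(i)=\frac{m}{2i+m}\binom{2i+m}{i}$. The classical first-passage formulas \cite[Ch.~XIV]{feller} are
\begin{align}
\Pr(\text{the lead first falls by $m$ after exactly $i$ pool blocks})&=b_m(i)\,\alpha^i\beta^{i+m},\label{eq:down}\\
\Pr(\text{the lead first rises by $m$ after exactly $i$ honest blocks})&=b_m(i)\,\alpha^{i+m}\beta^{i}.\label{eq:up}
\end{align}
Their sums over $i\ge0$ are $1$ and $(\alpha/\beta)^m$, respectively.

Start with one private block, let the race run until the first tie, and let $Y$ be the common length of the branches at that time. By \eqref{eq:down},
\begin{equation}\label{eq:Y}
(j+1)\Pr(Y=j+1)=\beta\binom{2j}{j}(\alpha\beta)^j\quad(j\ge0),\qquad \E Y=\beta/\eps .
\end{equation}
Define
\[
\sigma_n=\sum_{j=0}^{n-1}\binom{2j}{j}(\alpha\beta)^j,\qquad P_n=\Pr(Y>n),
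\]
so that $\E[Y;Y\le n]=\beta\sigma_n$.

Let $G_n$ be the expected number of blocks published in Step 4, given that the round reaches Step 3. Step 4 occurs exactly when $Y>n$. It stops the race at lead $1$, from where the pool would find $\E Y-1=\alpha/\eps$ more blocks on average before the tie. Therefore
\begin{equation}\label{eq:G}
G_n=\sum_{k>n}\Big(k-\frac\alpha\eps\Big)\Pr(Y=k)=\frac{\beta-\alpha P_n}{\eps}-\beta\sigma_n .
\end{equation}

\subsection{Reward Analysis}
We measure an attack by its \emph{advantage}
\[
\Delta(T)=\beta r_s(T)-\alpha r_h(T)=\sum_{b}\big(\mathbf 1\{b\text{ is a pool block}\}-\alpha\big)\cdot\text{payment}(b).
\]
Each of our attacks consists of independent, identically distributed rounds of finite mean duration. Only finitely many local shapes occur, so payments are bounded. The payments in a round depend on boundedly many neighboring rounds. By the ergodic theorem, a positive expected advantage per round makes $\Delta(T)$ grow linearly almost surely. Since $r_s+r_h=O(T)$, the limit inferior of the relative revenue then exceeds $\alpha$.

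\begin{proposition}\label{prop:attack}
Fix any reward rule, any $D$, and any $n\ge d$.
\begin{enumerate}
\item[(a)] If $G_n>1$, the rule is not incentive compatible at $\alpha$ for relative revenue.
\item[(b)] If $\alpha(1-P_n)>\eps\sigma_n$, it is not incentive compatible at $\alpha$ for any of the three notions of revenue.
\end{enumerate}
\end{proposition}
\begin{proof}
We compute the expected advantage of a round of Algorithm 1. Each block of Step 1 belongs to the pool with probability $\alpha$, independently of the shape of the ledger. These blocks contribute zero. They also keep the rest of the round out of range of the forks of other rounds. There are three cases.

\emph{Case 1: The block of Step 2 is honest.} This has probability $\beta$, and the block is paid $1$. The contribution is $-\alpha\beta$.

\emph{Case 2: The round reaches Step 4.} By Remark~\ref{rem:trace}, each published block is paid $1$. The contribution is $\alpha\beta G_n$.

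\emph{Case 3: The round reaches Step 5.} In the tying variant, the length of the tie determines the shape and hence the payments. By Lemma~\ref{lem:tie}, each position in this shape is held by the pool with probability at least $\alpha$. Payments are nonnegative, so the contribution is at least $0$. In the silent variant, $Y$ honest blocks are paid $1$ each, and the contribution is $-\alpha^2\beta\sigma_n$.

The tying variant thus has advantage at least $\alpha\beta(G_n-1)$, which gives (a). By \eqref{eq:G}, the silent variant has advantage
\[
\alpha\beta(G_n-1-\alpha\sigma_n)=\alpha\beta\Big(\frac{\alpha(1-P_n)}{\eps}-\sigma_n\Big).
\]
Its ledger has no references, so the three notions of revenue coincide. This gives (b).
\end{proof}

\subsection{Revenue Analysis}\label{sec:revenue}
We now bound the revenue of an arbitrary strategy under Rule 1 with $D\ge d$, or under Rule 2. Put
\[
\lambda=-\ln(1-\eps^2),\qquad y=(d+1)\lambda,\qquad \psi(y)=\frac{e^y-1-y}{y}.
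\]
After $T$ steps, let $H$ be the height of the main chain and $M$ the greatest height of any block, published or not. Let $X=T-M$. This is the number of \emph{wasted} blocks, meaning those that did not increase $M$ when they were found.

Call a height \emph{stolen} if an honest block has that height and the pool is paid at that height. Let $S$ be the number of stolen heights. Our key estimate says that the pool cannot steal without wasting a proportional number of blocks. It is proved in Appendix~\ref{app:stolen}.

\begin{lemma}\label{lem:stolen}
Under every strategy, almost surely, $S\le\dfrac{5X}{\alpha\,\psi(y)}+o(T)$.
\end{lemma}

\begin{proposition}\label{prop:safe}
The following holds however ties are broken.
\begin{enumerate}
\item[(a)] If $D\ge d$ and $\psi(y)\ge5\beta/(\alpha\eps)$, then Rule 1 is incentive compatible at $\alpha$ for relative revenue.
\item[(b)] If $\psi(y)\ge5/(\alpha\beta)$, then Rule 2 is incentive compatible at $\alpha$ for absolute revenue in both scenarios.
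\end{enumerate}
\end{proposition}
\begin{proof}
For $1\le j\le M$, let $s_j$ and $e_j\in\{0,1\}$ be the numbers of pool blocks and honest blocks of height $j$. Let $x_j=s_j+e_j-1$, and let $\iota_j$ be the indicator that $j$ is stolen. Let $r_{s,j}$ and $r_{h,j}$ be the payments at height $j$. Then $\sum_jx_j=X$, and $\sum_j(\beta s_j-\alpha e_j)=o(T)$ by the strong law.

For (a), we claim that
\[
\beta r_{s,j}-\alpha r_{h,j}\le\beta s_j-\alpha e_j-\eps x_j+\beta\iota_j .
\]
If $e_j=0$, the right side is $\beta+\alpha(s_j-1)\ge\beta$. If $e_j=1$ and $s_j=0$, the honest block is alone at its height and is paid, so both sides equal $-\alpha$. If $e_j=1$ and $s_j\ge1$, the right side is $\alpha(s_j-1)+\beta\iota_j$ and the left side is at most $\beta\iota_j$. Summing and using Lemma~\ref{lem:stolen},
\begin{equation}\label{eq:adv}
\Delta(T)\le-\eps X+\beta S+o(T)\le-\Big(\eps-\frac{5\beta}{\alpha\psi(y)}\Big)X+o(T)\le o(T).
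\end{equation}
Every unpaid honest block shares its height with a pool block, so $r_h\ge\eps T-o(T)$. Dividing \eqref{eq:adv} by $r_s+r_h$ gives (a).

For (b), we have
\[
r_{s,j}-\alpha\mathbf 1\{j\le H\}\le\beta s_j-\alpha e_j-\beta x_j+\iota_j .
\]
Indeed, if $e_j=0$, the right side is $\beta$ and the left side is at most $\beta$. If $e_j=1$, both sides equal $\iota_j-\alpha$. Hence $r_s-\alpha H\le-\beta X+S+o(T)\le o(T)$. Since $H\ge\beta T-o(T)$, this proves the claim in Scenario 1. The denominator in Scenario 2 is at least as large.
\end{proof}

\begin{remark}
If the condition in (a) is strict, \eqref{eq:adv} shows that a strategy which wastes a positive fraction of all blocks earns strictly less than honest mining.
\end{remark}

\subsection{Threshold Analysis}
We use the standard bounds $\frac1{2\sqrt j}\le\binom{2j}{j}4^{-j}\le\frac1{\sqrt{2j+1}}$, the first for $j\ge1$. We also use $\psi'\ge\frac23\psi$, which follows by comparing coefficients in $\psi(y)=\sum_{i\ge1}y^i/(i+1)!$.

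\begin{proof}[Proof of Theorem~\ref{thm:rel}]
(a) Take $n=\lfloor(u-\frac12\ln u-3)/\eps^2\rfloor\ge d$. For small $\eps$ we have $n\ge1/\eps$, so $k-\alpha/\eps\ge k/2$ in \eqref{eq:G}. By \eqref{eq:Y},
\[
G_n\ge\frac18\sum_{j=n}^{2n-1}\frac{(1-\eps^2)^j}{\sqrt j}
\ge\frac{(1-\eps^2)^n\big(1-(1-\eps^2)^n\big)}{8\eps^2\sqrt{2n}} .
\]
Here $(1-\eps^2)^n=(1+o(1))\,e^3\eps\sqrt u$ and $\eps^2\sqrt{2n}\le\eps\sqrt{2u}$. Thus $G_n\ge(1-o(1))\,e^3/(8\sqrt2)>1$, and Proposition~\ref{prop:attack}(a) applies.

(b) Since $\lambda\ge\eps^2$, we have $y\ge u+\ln u+2$. Hence $\psi(y)\ge(1-o(1))e^2/\eps$, which exceeds $5\beta/(\alpha\eps)$ for small $\eps$. So Proposition~\ref{prop:safe}(a) applies. Its condition can be written as
\[
\psi\big((d+1)\lambda\big)\,e^{-\lambda}\cdot\frac{\eps}{(1+\eps)^2}\ge5 .
\]
Both factors increase with $\eps\in(0,1)$, the first because $\frac23(d+1)>1$. The condition therefore holds at every smaller hash power.
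\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abs}]
(a) Take $n=d$. Then $\sigma_n\le\sum_{j<n}(2j+1)^{-1/2}\le\sqrt{2n}$ and $P_n\le P_1=\alpha$. Since $\eps^2\le\eps^2 d\le\frac1{36}$,
\[
\eps\sigma_n\le\frac{\sqrt2}{6}<\frac{35}{144}\le\alpha\beta\le\alpha(1-P_n).
\]
So Proposition~\ref{prop:attack}(b) applies.

(b) We have $y\ge5\lambda/(1-e^{-\lambda})\ge5+\frac52\lambda$. Therefore $\psi(y)\ge\psi(5)e^{5\lambda/3}>20e^{\lambda}=5/(\alpha\beta)$, and Proposition~\ref{prop:safe}(b) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For fixed $t>0$, put $\eps=t\sqrt{\ln d/(2d)}$. Then $\eps^2d=(t^2+o(1))u$. For large $d$, Theorem~\ref{thm:rel}(a) applies if $t<1$ and Theorem~\ref{thm:rel}(b) applies if $t>1$. Since $\frac12-\alpha=\eps/2$, the first formula follows. The second is a restatement of Theorem~\ref{thm:abs}.
\end{proof}

\section{Evaluation}\label{sec:eval}
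The conditions of Proposition~\ref{prop:attack} involve only finite sums. Table~\ref{tab} evaluates them for Ethereum's window. At $\alpha=0.385$ we have $G_6>1$, and at $\alpha=0.43$ we have $\alpha(1-P_6)>\eps\sigma_6$. Hence, for every $\gamma$,
\[
\alpha^*_{\rm rel}(6)\le0.385,\qquad\alpha^*_{\rm abs}(6)\le0.43 .
\]

\begin{table}[ht]
\caption{The attack conditions for $n=d=6$}\label{tab}
\centering
\begin{tabular}{cccccc}
\toprule
$\alpha$&$\sigma_6$&$P_6$&$G_6$&$\alpha(1-P_6)$&$\eps\sigma_6$\\
\midrule
$0.385$&$2.4830$&$0.0833$&$1.007$&$0.353$&$0.571$\\
$0.430$&$2.6207$&$0.1299$&$2.179$&$0.374$&$0.367$\\
\bottomrule
\end{tabular}
\end{table}

For comparison, the flat uncle reward of \cite{niu} reaches $0.356$ in Scenario 2 at $\gamma=\frac12$, against the one strategy studied there. Our bounds cap what any further redesign within the class can reach.

The constants in our positive results are not tight for small windows. For example, Proposition~\ref{prop:safe}(a) asks for $d=130$ at $\alpha=0.4$.

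\section{Discussion}\label{sec:disc}
Niu and Feng observed that uncle rewards separate absolute from relative revenue. Our theorems show that the two notions lead to different design problems. When the difficulty follows a block count, a burned reward costs the pool a constant amount. When the pool cares about its share of all coins, burning one block on each side costs it only $\beta-\alpha=\eps$. The fair tie shows that no rule can place the loss on the pool alone. This is the source of the extra logarithm in Theorem~\ref{thm:rel}.

The lower bounds use the longest chain rule, nonnegative payments of finite range, and the fact that a rule sees only the shape of the ledger. A design that beats them must give up one of these, for example by using deposits, trusted timestamps, workshares, or another fork choice. The upper bounds assume zero delay and no fees. Rules 1 and 2 would also penalize accidental forks, so we present them as witnesses that the lower bounds are of the right size, and not as rules ready for deployment.

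\section{Related Work}\label{sec:related}
Earlier work follows two main directions: evaluating attacks on a given rule, and constructing rules that resist attacks. In the first, Eyal and Sirer \cite{eyal} introduced the private race that ends at lead one, which Algorithm 1 reuses. Sapirshtein et al.\ \cite{sapirshtein} optimized the attack numerically. For Ethereum, Ritz and Zugenmaier \cite{ritz} used simulation, Niu and Feng \cite{niu} used a Markov model, and Bar-Zur et al.\ \cite{pto} used a decision process. Grunspan and P\'erez-Marco \cite{gpmeth} studied strategies that keep the fork secret until the race ends. Zhang and Preneel \cite{zhang} evaluated several defenses with finite timeouts. That a long private branch can defeat a particular finite-window defense is known \cite{zhang,colordag}. Bahrani and Weinberg \cite{bahrani} made selfish mining statistically indistinguishable from natural forking under Bitcoin's rewards, which is close in spirit to our attacks. To our knowledge, lower bounds on the window and on the generations that hold for all rules in such a class are new.

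In the second direction, fork punishment goes back at least to Bahack \cite{bahack}. FruitChains \cite{fruit} and FairChain \cite{prs} use additional work objects to obtain approximate equilibria. Sliwinski and Wattenhofer \cite{sliwinski} penalize both sides of a fork, with a guarantee that holds except with negligible probability. The closest work is Colordag \cite{colordag}, in which honest mining is a best response with high probability over a bounded horizon. Rule 1 is essentially its one-color reward scheme, and the observation that a symmetric penalty hurts the minority more appears there. These protocols tolerate network delay, which our positive results do not address. Bar-Zur et al.\ \cite{mad} computed numerical lower bounds on the threshold of this scheme for specific windows. We add an exact infinite-horizon guarantee and a proof that the scheme's window is asymptotically optimal.

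Grunspan and P\'erez-Marco \cite{gpmres} proved that honest mining is optimal when the difficulty counts orphans and every honest orphan is eventually recorded. This corresponds to $d=D=\infty$. Sarenche et al.\ \cite{sarenche} examined the limits of orphan reporting. Mueller-Frank et al.\ \cite{inertial} obtained an exact equilibrium for all minority miners by having miners depart from the longest chain rule, so their protocol lies outside our lower bounds. Finally, the test in Appendix~\ref{app:stolen} is a variant of Page's cumulative sum procedure, and our bound on its alarms follows the classical analysis of its false alarm rate \cite{page,lorden}.

\section{Conclusion and Future Work}\label{sec:concl}
We have determined, in the zero-delay longest-chain model, how long a window a nonnegative, finite-range, shape-based reward rule needs in order to stop selfish mining. The answer is $(1+o(1))\eps^{-2}\ln(1/\eps)$ for relative revenue and $\Theta(\eps^{-2})$ for absolute revenue. For relative revenue, Ethereum's restriction to first-generation uncles is an obstacle that no longer window removes.

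Three questions remain. We have located the number of generations needed only up to a factor of order $\ln(1/\eps)$. We have not found the exact best threshold for a small window such as $d=6$. It also remains to determine how propagation delay or workshares change these limits.

\begin{thebibliography}{99}
\bibitem{eyal} I.~Eyal and E.~G. Sirer, ``Majority is not enough: Bitcoin mining is vulnerable,'' in \emph{Financial Cryptography}, 2014.
\bibitem{wood} G.~Wood, ``Ethereum: A secure decentralised generalised transaction ledger,'' Ethereum Yellow Paper, 2014.
\bibitem{niu} J.~Niu and C.~Feng, ``Selfish mining in Ethereum,'' arXiv:1901.04620, 2019.
\bibitem{colordag} I.~Abraham, D.~Dolev, I.~Eyal, and J.~Y. Halpern, ``Colordag: An incentive-compatible blockchain,'' arXiv:2308.11379, 2023.
\bibitem{feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~1, 3rd ed. Wiley, 1968.
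\bibitem{sapirshtein} A.~Sapirshtein, Y.~Sompolinsky, and A.~Zohar, ``Optimal selfish mining strategies in Bitcoin,'' in \emph{Financial Cryptography}, 2016.
\bibitem{ritz} F.~Ritz and A.~Zugenmaier, ``The impact of uncle rewards on selfish mining in Ethereum,'' arXiv:1805.08832, 2018.
\bibitem{pto} R.~Bar-Zur, I.~Eyal, and A.~Tamar, ``Efficient MDP analysis for selfish-mining in blockchains,'' in \emph{Advances in Financial Technologies}, 2020.
\bibitem{gpmeth} C.~Grunspan and R.~P\'erez-Marco, ``Selfish mining in Ethereum,'' arXiv:1904.13330, 2019.
\bibitem{zhang} R.~Zhang and B.~Preneel, ``Lay down the common metrics: Evaluating proof-of-work consensus protocols' security,'' in \emph{IEEE Symposium on Security and Privacy}, 2019.
\bibitem{bahrani} M.~Bahrani and S.~M. Weinberg, ``Undetectable selfish mining,'' in \emph{ACM Conference on Economics and Computation}, 2024.
\bibitem{bahack} L.~Bahack, ``Theoretical Bitcoin attacks with less than half of the computational power,'' arXiv:1312.7013, 2013.
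\bibitem{fruit} R.~Pass and E.~Shi, ``FruitChains: A fair blockchain,'' in \emph{ACM Symposium on Principles of Distributed Computing}, 2017.
\bibitem{prs} L.~Aumayr, Z.~Avarikioti, D.~Karakostas, K.~Kreder, and S.~Shastry, ``Optimal reward allocation via proportional splitting,'' arXiv:2503.10185, 2025.
\bibitem{sliwinski} J.~Sliwinski and R.~Wattenhofer, ``Better incentives for proof-of-work,'' arXiv:2206.10050, 2022.
\bibitem{mad} R.~Bar-Zur, A.~Tamar, and I.~Eyal, ``MAD-DAG: Protecting blockchain consensus from MEV,'' arXiv:2511.21552, 2025.
\bibitem{gpmres} C.~Grunspan and R.~P\'erez-Marco, ``Block withholding resilience,'' arXiv:2211.07270, 2022.
\bibitem{sarenche} R.~Sarenche, R.~Zhang, S.~Nikova, and B.~Preneel, ``Selfish mining time-averaged analysis in Bitcoin: Is orphan reporting an effective countermeasure?'' Cryptology ePrint Archive, 2024/363.
\bibitem{inertial} M.~Mueller-Frank, M.~Pan, and O.~Tamuz, ``Decentralized equilibrium for Bitcoin mining,'' arXiv:2604.06092, 2026.
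\bibitem{page} E.~S. Page, ``Continuous inspection schemes,'' \emph{Biometrika}, vol.~41, 1954.
\bibitem{lorden} G.~Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Annals of Mathematical Statistics}, vol.~42, 1971.
\end{thebibliography}

\appendices

\section{Counting Stolen Heights}\label{app:stolen}
We prove Lemma~\ref{lem:stolen}. Conditional probabilities for a step are taken given the past and the pool's choice of parent for that step. We repeatedly use the strong law for martingales: a sum of $T$ uniformly bounded adapted variables differs from the sum of their conditional expectations by $o(T)$ almost surely.

\subsection{Deviant Blocks}
Call a step \emph{calm} if $H=M$ at its start and the pool chooses a parent of height $M$. Call it \emph{risky} otherwise. A block is \emph{compliant} if it is honest, or if it is a pool block that is found in a calm step, is published before the next step, and has a compliant parent. All other blocks are \emph{deviant}.

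A compliant block is published at once and is higher than every block published before it. Hence \emph{compliant blocks have distinct heights}.

\begin{lemma}\label{lem:dev}
The number $N$ of deviant blocks satisfies $N\le5X+o(T)$.
\end{lemma}
\begin{proof}
Let $V$ be the number of risky steps, and let $V'$ be the number of steps that start with $H<M$. If $H<M$, an honest block is wasted. If the pool's parent is below height $M$, a pool block is wasted. Therefore $X\ge\alpha V-o(T)$ and $X\ge\beta V'-o(T)$. Each deviant block falls under at least one of three cases.

\emph{Case 1: It is found in a risky step.} There are $\alpha V+o(T)\le X+o(T)$ such blocks.

\emph{Case 2: It is found in a calm step and withheld.} Then the next step starts with $H<M$. There are at most $V'+1\le2X+o(T)$ such blocks.

\emph{Case 3: It is found in a calm step on a deviant parent.} Let $Q$ be the number of calm steps in which the pool chooses a deviant parent. After an honest block is found in a calm step, the highest block is unique and compliant. It stays so at the start of every later step until a risky step occurs. The same is true at the start of the game. Thus at most $V$ of these $Q$ steps produce an honest block, and $\beta Q\le V+o(T)$. The number of blocks in this case is $\alpha Q+o(T)\le X/\beta+o(T)\le2X+o(T)$.
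\end{proof}

\subsection{Stolen Heights Require Long Races}

\begin{lemma}\label{lem:intervals}
There are disjoint intervals of steps, the $i$th containing $h_i$ honest blocks and at least $\max(h_i,d+1)$ deviant blocks, such that $S\le\sum_ih_i+o(T)$.
\end{lemma}
\begin{proof}
First consider the steps since the last honest block of the main chain was found. The honest blocks of these steps have distinct heights. At each of these heights the main chain has a pool block, also found in these steps. So the pool has found at least half of the blocks in this final stretch. By the strong law, its length is $o(T)$. We may therefore ignore stolen heights above the last honest main-chain block.

Let $n$ be any other stolen height and $b$ the honest block of height $n$. Let $f<n$ be the height of the last main-chain ancestor of $b$. Among the heights of honest main-chain blocks, let $g$ be the greatest with $g\le f$, and let $g'$ be the least with $g'>n$. The block $b$ and its ancestors were published before the honest block at $g'$ was found.

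We claim that $g'\ge f+d+2$. Suppose instead that $g'\le f+d+1$. Under Rule 1 with $D\ge d$, the block at $g'$ references every block on the branch of $b$ that is not yet in the ledger. Then $b$ is in the ledger and nobody is paid at height $n$. Under Rule 2, the first block of this branch is referenced at a height in $[f+2,g']$. That height is within $d$ of $n$, so again nobody is paid at height $n$. Both conclusions contradict the choice of $n$.

We now find deviant blocks mined after the honest block at $g$ and before the honest block at $g'$, according to their height $j$.

\emph{Case 1: $g<j\le f$.} The main-chain block at height $j$ is a pool block. It is deviant whenever an honest block has height $j$.

\emph{Case 2: $f<j\le n$.} The main chain and the branch of $b$ have different blocks at height $j$, both mined in this period. At least one of them is deviant. For $j=n$, the deviant one is on the main chain.

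\emph{Case 3: $n<j<g'$.} The main-chain block at height $j$ is a pool block. By induction its parent is deviant, so it is deviant too.

Thus the period contains a deviant block at each of the at least $d+1$ heights in $(f,g')$. It also contains one at each height in $(g,g')$ that has an honest block.

Take the union of the open intervals $(g,g')$ over all these stolen heights, and split it into connected components. The endpoints of a component are heights of honest main-chain blocks. Assign to the component the steps strictly between the discoveries of these two blocks. These intervals of steps are disjoint. The honest blocks found in one of them are exactly those with heights in the component. If there are $h_i$ of them, the component has at most $h_i$ stolen heights. By the three cases, the interval has at least $\max(h_i,d+1)$ deviant blocks.
\end{proof}

\subsection{Long Races Are Rare}

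\begin{proof}[Proof of Lemma~\ref{lem:stolen}]
Define a process $Z$ that starts at $1$. After each step and the pool's publication decision, update it by
\[
Z\leftarrow\begin{cases}
Z/(2\alpha)&\text{if the new block is deviant},\\
\max\{1,Z/(2\beta)\}&\text{if the new block is honest},\\
Z&\text{otherwise}.
\end{cases}
\]
Then, as long as $Z\ge e^y$, divide $Z$ by $e^y$ and count one \emph{alarm}. Thus $1\le Z<e^y$ between steps. Let $A$ be the number of alarms.

Consider an interval from Lemma~\ref{lem:intervals}, and put $k=\max(h_i,d+1)$. Over this interval, $\ln Z+yA$ increases by at least $-k\ln(2\alpha)-k\ln(2\beta)=k\lambda$. Since $\ln Z$ increases by less than $y=(d+1)\lambda$, the interval contains at least $\lfloor k/(d+1)\rfloor\ge h_i/(2(d+1))$ alarms. Therefore
\begin{equation}\label{eq:SA}
S\le2(d+1)A+o(T).
\end{equation}

To bound $A$, use the potential $\phi(z)=z-1-\ln z$, which has its minimum at $z=1$. Each alarm lowers $\phi(Z)$ by at least $e^y-1-y=y\psi(y)$. Given $Z=z$, let $\delta_+$ and $\delta_-\le0$ be the changes in $\phi(Z)$ caused by a deviant block and by an honest block, before any alarm. Then
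\[
\alpha\delta_++\beta\delta_-\le\alpha\phi\Big(\frac z{2\alpha}\Big)+\beta\phi\Big(\frac z{2\beta}\Big)-\phi(z)=\kappa,
\]
where
\begin{equation}\label{eq:kappa}
\kappa=\alpha\ln(2\alpha)+\beta\ln(2\beta)=\sum_{i\ge1}\frac{\eps^{2i}}{2i(2i-1)}\le\min\{\lambda/2,\ \eps^2\}.
\end{equation}
Let $q\le\alpha$ be the conditional probability that the step produces a deviant block. The expected change is
\[
q\delta_++\beta\delta_-\le\frac q\alpha(\alpha\delta_++\beta\delta_-)\le\frac{q\kappa}{\alpha}.
\]
The changes are bounded, $\phi(Z)$ starts at zero and stays nonnegative, and the values of $q$ sum to $N+o(T)$. Hence $A\,y\psi(y)\le\kappa N/\alpha+o(T)$. Combining this with \eqref{eq:SA}, \eqref{eq:kappa} and Lemma~\ref{lem:dev},
\[
S\le\frac{2(d+1)\kappa}{\alpha\,y\,\psi(y)}\cdot5X+o(T)\le\frac{5X}{\alpha\psi(y)}+o(T).\qedhere
\]
\end{proof}

\section{The Attack on a Bounded Number of Generations}\label{app:gen}
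We prove Theorem~\ref{thm:gen}. Assume $\eps^2D\le c$, where $c\le\frac1{36}$ is fixed below. If $d<D$, Theorem~\ref{thm:abs}(a) applies, so let $d\ge D$. Put $m=\lceil8\sqrt D\rceil$.

The pool first uses up the $D$ visible generations with a fair tie. It then runs a race above the tie, which the ledger cannot see. It times its wins and losses so that the distance to the next tie never suggests that it lost.

\subsection{The Strategy}
To \emph{set up a tie}, the pool mines $D$ private blocks without references on the public tip. When the honest miners have added $D$ blocks to that tip, the pool publishes its $D$ blocks if it has them. Otherwise it discards its branch and makes a new attempt from the new tip. Surplus blocks are never used.

Each round starts from such a tie and proceeds as follows.
\begin{enumerate}
\item Play a fair tie, and draw an independent deadline $\tau\ge3m^2$.
\item Mine privately on the branch that the closing block did not extend. The first private block references the $D$ tied blocks of the other branch, and later ones reference nothing. Let $h$ count the public blocks above the tie. Initially $h=1$ and the lead is $-1$.
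\item If $h$ reaches $\tau$ before the lead reaches $2m$, the race is \emph{lost}. Discard the private blocks and set up a tie.
\item Otherwise the race is \emph{won}. Continue until the lead falls to $m$, and publish the first $h+1$ private blocks. Set up a tie, using the other $m-1$ blocks as a head start in the first attempt.
\end{enumerate}

After a win, the overridden blocks above the tie have generation greater than $D$ and cannot be referenced. So every round adds the same pattern to the ledger. There are $D$ heights with two blocks each, followed by some number $\ell$ of single blocks, of which the first references the $D$ stale blocks. The rounds are independent and identically distributed, and their values of $\ell$ determine the shape of the ledger.

Call a round \emph{good} if the race is won and the first attempt at the next tie succeeds, and \emph{bad} otherwise. In a good round, all $\ell$ single blocks belong to the pool. We will choose the law of $\tau$ so that
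\begin{equation}\label{eq:goal}
\Pr(\text{good},\ \ell=n)\ge\Pr(\text{bad},\ \ell=n)\qquad\text{for every }n .
\end{equation}

This implies the theorem. Condition on the shape of the entire ledger. The outcome of the fair tie is independent of the rest of its round, so by Lemma~\ref{lem:tie} each tied position is held by the pool with probability at least $\alpha$. By \eqref{eq:goal}, each single position is held by the pool with probability at least $\frac12>\alpha$. Every position thus has nonnegative expected advantage. With positive probability $\ell>2R+2$, and then some single block is paid $1$. So the expected advantage per round is positive.

\subsection{Choosing the Deadline}
Let $w(n)$ be the probability that the race is won with exactly $n$ blocks published in Step 4. Let $l(n)$ be the probability that it is lost with $\tau=n$. We arrange that
\begin{equation}\label{eq:lw}
l(n)\le w(n)/8\qquad\text{for every }n .
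\end{equation}

In a win, $n=h_1+h_2+1$. Here $h_1$ is the value of $h$ when the lead reaches $2m$, and $h_2$ is the number of honest blocks while it falls to $m$. The variable $h_2$ is independent of $h_1$, and $\Pr(h_2=i+m)$ is given by \eqref{eq:down}.

By Stirling's formula, for $k\in\{m,2m+1\}$ and $i\ge m^2/2$, the number $b_k(i)2^{-(2i+k)}$ lies between two absolute constant multiples of $m\,i^{-3/2}$. The probabilities \eqref{eq:down} and \eqref{eq:up}, with $k$ in place of $m$, equal this number times
\[
(1-\eps^2)^i(1+\eps)^k\qquad\text{and}\qquad(1-\eps^2)^i(1-\eps)^k,
\]
respectively. The second factor is at most $1$. Both are bounded below by an absolute constant when $i\le\eps^{-2}$ and $\eps m\le1$.

Let $3m^2\le n\le\eps^{-2}$. Summing \eqref{eq:up} over $m^2/2\le i<m^2$ shows that the race is won with $h_1\le m^2$ with probability at least an absolute constant. For such $h_1$, the value $n-1-h_1$ lies in $[m^2,n]$. Hence
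\[
w(n)\ge c_1\,m\,n^{-3/2}
\]
for an absolute constant $c_1>0$. On the other hand, the probability that $h$ reaches $n$ before the lead reaches $2m$ is at most
\[
1-(\alpha/\beta)^{2m+1}+\sum_{i\ge n-1}O(m\,i^{-3/2})\le C_1\,m\,n^{-1/2}
\]
for an absolute constant $C_1$, because $1-\alpha/\beta\le2\eps\le2n^{-1/2}$. So $l(n)\le\Pr(\tau=n)\,C_1m\,n^{-1/2}$.

Fix an integer $J$ with $\ln(J/3)\ge8C_1/c_1$, and set $c=1/(81J)$. Since $m\le9\sqrt D$, we have $Jm^2\le\eps^{-2}$. Let $\Pr(\tau=n)$ be proportional to $1/n$ on $3m^2\le n\le Jm^2$. Then $\Pr(\tau=n)\le c_1/(8C_1n)$, and \eqref{eq:lw} follows.

\subsection{Accounting for the Set-Up}
Failed attempts at the next tie add honest blocks to $\ell$. We need three estimates to control them.

\emph{The law $w$ decays slowly.} With $v=2i+m+2$,
\[
\frac{\Pr(h_2=i+m+1)}{\Pr(h_2=i+m)}=(1-\eps^2)\frac{(v-2)(v-1)}{v^2-m^2}\ge(1-\eps^2)\Big(1-\frac3{m^2}\Big)=:\rho .
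\]
The inequality is equivalent to $3v^2/m^2-3v+m^2-1\ge0$, and the minimum of this expression over $v$ is $m^2/4-1>0$. Averaging over $h_1$ gives $w(n+1)\ge\rho\,w(n)$ for all $n$. Moreover, $\rho^D\ge1-\frac1{36}-\frac3{64}>\frac9{10}$.

\emph{An attempt with the head start fails with probability $\eta\le\frac18$.} If $m>D$, it cannot fail. Otherwise it fails only if the honest miners find at least $D$ of the next $2D-m$ blocks. This count has mean at most $D+\eps D-m/2\le D-m/4$ and variance at most $D/2$. Chebyshev's inequality gives $\eta\le8D/m^2\le\frac18$.

\emph{An attempt without a head start succeeds with probability $p\ge\frac13$.} It succeeds if the pool finds at least $D$ of the next $2D-1$ blocks. For a fair coin, this event has probability $\frac12$. By Pinsker's inequality and \eqref{eq:kappa}, $p\ge\frac12-\sqrt{D\kappa}\ge\frac12-\eps\sqrt D\ge\frac13$.

Let $F$ be the number of honest blocks added by the failed attempts of a set-up without a head start. Then $\Pr(F=iD)=p(1-p)^i$, and the estimates above give
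\[
\E\rho^{-F}\le\E\rho^{-D-F}\le\frac{\frac13\cdot\frac{10}9}{1-\frac23\cdot\frac{10}9}=\frac{10}7 .
\]
A bad round is either a loss followed by $F$ more blocks, or a win followed by a failed attempt and hence by $D+F$ more blocks. Using \eqref{eq:lw} and $w(n-i)\le\rho^{-i}w(n)$,
\[
\Pr(\text{bad},\ \ell=n)=\E\,l(n-F)+\eta\,\E\,w(n-D-F)\le\Big(\frac18+\frac18\Big)\frac{10}7\,w(n)\le\frac12w(n).
\]
Finally, $\Pr(\text{good},\ \ell=n)=(1-\eta)w(n)\ge\frac78w(n)$. This proves \eqref{eq:goal} and Theorem~\ref{thm:gen}. \qed

\end{document}
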